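# Identifying Common Hubs with an Overestimated Minimax Eigenspace: A Voting Law and a Sharp Sample Size Window

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian graphical models of related sub-populations often contain both common and individual hubs. The JIC-HD method finds the common ones from a minimax eigenspace. Its guarantee assumes that the dimension of this eigenspace is known, while in practice the dimension is deliberately overestimated. In this paper, we ask which hubs the overestimated eigenspace selects. We derive the limiting influence measures of every local minimizer, for general background spectra with randomly oriented eigenvectors. The limit is a weighted vote: a variable is retained when the populations in which it is a hub hold more than one vote in total. For $K$ samples of size $n$ in dimension $p$ with white backgrounds, the quorum is $\sqrt{Kp/n}$ populations. Common hubs are then kept, and individual hubs removed, precisely in the window $p/K<n<Kp$, so more data can destroy exact recovery. We show that no other monotone aggregation of the populations avoids this barrier. For unbalanced populations, we give data-driven pooling weights that reach the barrier, even where the minimax eigenspace fails.

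## 1. Introduction

Hub variables summarize much of the dependence in a Gaussian graphical model (GGM). They can be found without estimating the graph, since they produce spiked eigenvalues of the precision matrix whose eigenvectors load on the hubs (Sánchez Gómez et al., 2025).

With several sub-populations, the goal is to separate the hubs common to all graphs from those individual to one. For this purpose, Sánchez Gómez et al. (2026) proposed JIC-HD. It finds the subspace that minimizes the largest explained variance across populations, and thresholds the diagonal of the corresponding projection. They prove that it makes no false inclusions when the covariance estimators are consistent in operator norm and the dimension $s$ of the common eigenspace is correctly specified. For applications, they recommend the overestimate $\hat s=\sqrt p$, and report good performance.

The effect of this overestimation is not covered by existing theory. For one graph, an overestimated eigenspace still contains the hubs (Sánchez Gómez et al., 2025, Theorem 2). For several graphs, containment is not enough, because the individual hubs are the first candidates to fill the extra dimensions.

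Two other lines of work are related. Minimax subspaces are studied as fair or worst-case PCA (Samadi et al., 2018; Tantipongpipat et al., 2019). Fries et al. (2026) prove consistency when the population solution is unique, and Xu et al. (2026) obtain convergence rates under an eigengap at the chosen dimension. An overestimated dimension generally has neither property. Random matrix theory gives exact phase transitions for spiked eigenvectors (Baik et al., 2005; Paul, 2007), including those of weighted combinations of datasets (Fan et al., 2021; Hong et al., 2023; Baharav et al., 2025). There the analyst chooses the weights, whereas here they arise implicitly from a non-convex problem.

In this paper, we determine what the overestimated minimax eigenspace selects. We make two contributions. First, we find the limit of its influence measures, simultaneously for all local minimizers. For balanced populations with $n>p$, an individual hub retains the fraction
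$$\Big\{1-(K-1)\Big(v+\frac{p}{n-p}\Big)\Big\}_+$$
of its influence, where $v$ is the squared coefficient of variation of the background precision eigenvalues. Thus individual hubs are removed only when sampling noise or background heterogeneity hides them. The limit also gives exact recovery in the presence of individual hubs, without knowledge of $s$, down to $n>p/K$. Second, we find the sharp limit on what any monotone aggregation can achieve, and give a weighting that attains it.

Section 2 introduces the model, and Section 3 relates minimax eigenspaces to weighted pooling. The main results are stated in Section 4 and discussed in Section 5. All proofs are in the appendices.

## 2. Hubs in Multiple Gaussian Graphical Models

We write $[K]=\{1,\dots,K\}$, where $K\ge2$ is fixed, and $\mathcal W$ for the probability simplex in $\mathbb R^K$. Eigenvalues are ordered as $\lambda_1\le\dots\le\lambda_p$, and $\mathbf 1\{A<x\}$ is the spectral projection of $A$ on $(-\infty,x)$. The operator norm is $\|\cdot\|$, and $e_i$ is the $i$-th coordinate vector. A *frame* is a matrix with orthonormal columns. Limits are taken as $p\to\infty$.

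Given sample covariance matrices $\widehat\Sigma^{(k)}$, let $F_k(V)=\mathrm{tr}(V^\top\widehat\Sigma^{(k)}V)$. JIC-HD solves
$$\min_{V\in\mathbb R^{p\times\hat s},\ V^\top V=I}\ \max_{k\in[K]}F_k(V).\tag{1}$$
It then reports the variables whose *influence measure* $\widehat\omega(i)=[VV^\top]_{ii}$ exceeds a threshold $\kappa$.

### 2.1. Motivation

Suppose that the covariance matrices are known and equal to $I-(1-a)P_k$. Here $a<1$, and $P_k$ projects on the hub directions of population $k$. Then
$$F_k(V)=\hat s-(1-a)\,\mathrm{tr}(V^\top P_kV).$$
Let the $P_k$ have equal ranks, and let $\hat s$ be at least the dimension of their joint span. The solutions of (1) are then exactly the subspaces that contain this span. Without noise, the method therefore returns the union of the hub sets instead of their intersection. Our aim is to find how much noise turns the union into the intersection.

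### 2.2. Hubs over General Backgrounds

We obtain each GGM by amplifying a few directions of a background precision matrix.

**Assumption 1** (Populations). *Let $\Pi_1,\dots,\Pi_K$ be fixed orthogonal projections in $\mathbb R^d$. Let $U$ be a deterministic $p\times d$ frame with rows $u_i^\top$, and put $P_k=U\Pi_kU^\top$. For some $0<a_p\to0$,*
$$\Sigma^{(k)}=T_k\Gamma_kT_k,\qquad T_k=I-(1-\sqrt{a_p})P_k .$$
*The backgrounds $\Gamma_k$ are independent, with Haar distributed eigenvectors and deterministic eigenvalues. The empirical law of these eigenvalues converges to a law $H_k$ with compact support in $(0,\infty)$, and their largest distance to this support tends to zero.*

We call the backgrounds *white* if $\Gamma_k=I$ for all $k$. The populations are then deterministic.

**Assumption 2** (Sampling). *Given the backgrounds, $\widehat\Sigma^{(k)}$ is the sample second moment matrix of $n_k$ draws from $N_p(0,\Sigma^{(k)})$, and all draws are independent. Moreover, $p/n_k\to\gamma_k\in[0,\infty)$, $\hat s\to\infty$ and $\hat s/p\to0$.*

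Our main limit needs no relation among the $\Pi_k$. To read it as a selection rule, we use the following condition.

**Assumption 3** (Hub Pattern). *There is a fixed finite set of hubs. Each hub $i$ has a non-empty set $\mathcal S(i)\subseteq[K]$ such that $u_i\to\bar u_i\ne0$ and $\Pi_k\bar u_i=\mathbf 1\{k\in\mathcal S(i)\}\bar u_i$. The $\bar u_i$ span $\mathbb R^d$, and the remaining rows of $U$ tend to zero uniformly.*

Here $\mathcal S(i)$ lists the populations in which $i$ is a hub, and $\omega_0(i)=\|\bar u_i\|^2$ is its *strength*. For non-hubs, we set $\mathcal S(i)=\emptyset$ and $\omega_0(i)=0$. The common hub set is $\mathcal J=\{i:\mathcal S(i)=[K]\}$. A hub is *individual* if $|\mathcal S(i)|=1$, and the pattern is *simple* if every hub is common or individual.

For example, give each hub $h$ the direction $\sqrt{\omega_0(h)}\,e_h+\sqrt{1-\omega_0(h)}\,\xi_h$. Take the $\xi_h$ orthonormal and supported on non-hubs, with entries $O(p^{-1/2})$. With a simple pattern, white backgrounds and $a_p=p^{-\beta/2}$, $0<\beta\le1$, this example satisfies Assumptions 1–3 of Sánchez Gómez et al. (2026).

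## 3. Methodology

Call a frame *locally Pareto optimal* if no nearby frame makes all of $F_1,\dots,F_K$ strictly smaller. Local minimizers of (1) have this property. So do local minimizers of a weighted sum, a maximal regret, or any other criterion that decreases when all the $F_k$ decrease. For $w\in\mathcal W$, write $\widehat\Sigma_w=\sum_kw_k\widehat\Sigma^{(k)}$.

**Proposition 1.** *Let $K\le\hat s\le p-K$. For each locally Pareto optimal frame $V$, there is $w\in\mathcal W$ with*
$$\mathbf 1\{\widehat\Sigma_w<\lambda_{\hat s-K+1}(\widehat\Sigma_w)\}\preceq VV^\top\preceq\mathbf 1\{\widehat\Sigma_w\le\lambda_{\hat s+K}(\widehat\Sigma_w)\}.\tag{2}$$
*For a local minimizer of (1), one can also arrange that $\max_kF_k(V)=\mathrm{tr}(V^\top\widehat\Sigma_wV)$.*

We call $w$ the *weights* of $V$, with the second choice understood for (1). The proposition is an application of classical second-order optimality conditions (Arutyunov, 2000). Under an eigengap, an exact pooling representation is given by Xu et al. (2026).

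Choosing an aggregation rule thus amounts to choosing weights. Theorem 2 will show that the following choice removes individual hubs whenever any fixed choice does, boundary cases aside.

---

**Algorithm 1** Resolvent-weighted pooling.

**Inputs:** $\{\widehat\Sigma^{(k)}\}_{k\in[K]}$, $\hat s$, $\kappa$, and $\epsilon>0$.

1. Set $w_k\propto\mathrm{tr}\{(\widehat\Sigma^{(k)}+\epsilon I)^{-1}\}$.
2. Let $V$ contain the bottom $\hat s$ eigenvectors of $\widehat\Sigma_w$.

**Output:** $\{i:[VV^\top]_{ii}>\kappa\}$.

---

## 4. Theoretical Properties

Let $\mu_k$ be the limiting spectral law of $\widehat\Sigma^{(k)}$, which is the Marchenko–Pastur law with ratio $\gamma_k$ and population law $H_k$. Let $\ell_k$ be its lower edge. The function $g_k(\zeta)=\int(t-\zeta)^{-1}d\mu_k(t)$ increases on $(-\infty,\ell_k)$ from $0$ to some $\bar y_k\le\infty$. Define $\varphi_k$ by
$$\varphi_k(g_k(\zeta))=1+\zeta g_k(\zeta),\qquad\zeta<\ell_k,$$
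and extend it by continuity to $0$ and, if finite, to $\bar y_k$.

**Definition 1** (Votes). Suppose that all $\gamma_k>0$ and $\sum_k1/\gamma_k>1$, so that the total sample size exceeds $p$. Let $y^*$ attain
$$\lambda^*=\max_{y\ne0,\ 0\le y_k\le\bar y_k}\ \frac{\sum_k\varphi_k(y_k)-1}{\sum_ky_k}.\tag{3}$$
The *vote* of population $k$ is $b_k^*=\varphi_k(y_k^*)$. We put $w^*=y^*/\sum_ky_k^*$.

Lemma 2 shows that $y^*$ exists and is unique. The votes depend on the sample sizes and backgrounds, but not on the hubs.

**Theorem 1** (Voting Law). *Suppose that Assumptions 1 and 2 hold, all $\gamma_k>0$, and $\sum_k1/\gamma_k>1$. Suppose also that there is no tie, meaning that $1$ is not an eigenvalue of $\sum_kb_k^*\Pi_k$. Then there is a $d\times d$ matrix $\Omega$, given in (10), such that*
$$\frac1{\hat s}\max_kF_k(V)\to\lambda^*,\qquad w\to w^*,\qquad\max_{i\le p}\big|\widehat\omega(i)-u_i^\top\Omega u_i\big|\to0$$
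*in probability, uniformly over all local minimizers $V$ of (1) and their weights $w$.*

*Under Assumption 3, the limit of $\widehat\omega(i)$ is $\theta_{\mathcal S(i)}\,\omega_0(i)$. Here $\theta_{[K]}=1$, and*
$$\theta_{\mathcal S}>0\quad\Longleftrightarrow\quad\sum_{k\in\mathcal S}b_k^*>1 .$$

In particular, all local minimizers have the same limiting value and influence measures. Two cases have closed forms.

**Corollary 1** (Quorum). *In the setting of Theorem 1, let the backgrounds be white. Put $\bar\gamma=\lim p/\sum_kn_k$ and $\pi_k=\bar\gamma/\gamma_k$. Then $w^*=\pi$, $b_k^*=\pi_k/\sqrt{\bar\gamma}$ and*
$$\Omega=\theta\Big(\sum_k\pi_k\Pi_k\Big),\qquad\theta(t)=\begin{cases}\dfrac{1-\bar\gamma/t^2}{1-\bar\gamma/t},&t>\sqrt{\bar\gamma},\\[2mm]0,&\text{otherwise.}\end{cases}$$
*Under Assumption 3, if all $\gamma_k=\gamma$, a variable keeps a positive influence if and only if it is a hub in more than $\sqrt{K\gamma}$ populations.*

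The function $\theta$ has the form of the overlap formula of Paul (2007), and $\widehat\Sigma_\pi$ is asymptotically the ordinary pooled covariance matrix. Hence, in this regime, maximum aggregation and pooling have the same limiting influence measures.

The corollary also covers hubs whose neighborhoods change across populations, for which no common eigenspace exists. Let $h$ have direction $\sqrt\omega\,e_h+\sqrt{1-\omega}\,\xi_k$ in population $k$, with orthonormal $\xi_k\perp e_h$. The sum of the $K$ rank-one projections has top eigenvalue $1+(K-1)\omega$, and its other eigenvectors in this span are orthogonal to $e_h$. So $h$ counts as $1+(K-1)\omega$ populations toward the quorum.

For general backgrounds, define
$$v_k=\frac{\int t^{-2}dH_k}{(\int t^{-1}dH_k)^2}-1,\qquad
\rho_k=\begin{cases}1-\Big(v_k+\dfrac1{1-\gamma_k}\Big)^{-1},&\gamma_k<1,\\[2mm]1/\gamma_k,&\gamma_k\ge1.\end{cases}\tag{4}$$
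For white backgrounds, $\rho_k$ is the limit of $\min\{n_k/p,\ p/n_k\}$.

**Corollary 2** (Sample Size Window). *Suppose that Assumptions 1–3 hold with a simple pattern, $H_k=H$ and $n_k/p\to\alpha\in(0,\infty)$ for all $k$. Write $v=v_k$, and let*
$$\alpha_+=1+\frac{K-1}{\{1-(K-1)v\}_+}\in[K,\infty].$$
*The following hold with probability tending to one.*

*(a) If $\alpha<1/K$, some global minimizer of (1) gives zero influence to every hub.*

*(b) If $1/K<\alpha<\alpha_+$, every local minimizer selects exactly $\mathcal J$, for any fixed $0<\kappa<\min_{h\in\mathcal J}\omega_0(h)$.*

*(c) If $\alpha>\alpha_+$, every local minimizer gives influence $\omega_0(h)+o(1)$ to each common hub $h$, and*
$$\widehat\omega(i)=\Big\{1-(K-1)\Big(v+\frac1{\alpha-1}\Big)\Big\}\,\omega_0(i)+o(1)$$
*to each individual hub $i$. The factor in braces is positive.*

The threshold recommended for JIC-HD is the mean of the $\widehat\omega(i)$ plus two standard deviations. It is $O(\sqrt{\hat s/p})$, so in case (c) it admits every individual hub. If the individual hubs are strong enough relative to the common ones, no threshold works.

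For example, take $K=3$, white backgrounds, common hubs of strength $0.25$ and individual hubs of strength $0.5$. At $n=2p$, their limiting influences are $0.25$ and $0$. At $n=6p$, they are $0.25$ and $0.3$.

Our last result shows how much can be gained by replacing the maximum with another rule.

**Theorem 2** (Sharp Barrier). *Suppose that Assumptions 1–3 hold with a simple pattern.*

*(a) Let $\sum_k\rho_k>1$. For every sufficiently small fixed $\epsilon>0$ and every fixed $0<\kappa<\min_{h\in\mathcal J}\omega_0(h)$, Algorithm 1 returns $\mathcal J$ with probability tending to one.*

*(b) Let $\sum_k\rho_k<1$, and fix $c,\delta>0$. With probability tending to one, the following holds for every locally Pareto optimal frame whose weights satisfy $\sum_{k:\gamma_k<1}w_k\ge c$. For some population $k$, each individual hub $i$ of that population has*
$$\widehat\omega(i)\ge\frac{1-\sum_l\rho_l}{1-\rho_k}\,\omega_0(i)-\delta .$$

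The weight condition in (b) holds with $c=1$ when all $\gamma_k<1$. In general, the populations with $\gamma_k\ge1$ have fewer than $p$ observations in total under (b). Pooling them alone leads to the degeneracy of Corollary 2(a).

Part (b) includes $n_k/p\to\infty$. With white backgrounds in that regime, the individual hubs of some population keep their full strength. For balanced populations, the bound equals the limit in Corollary 2(c), so it cannot be improved.

For unbalanced populations, Algorithm 1 can strictly improve on (1). With $K=2$, white backgrounds, $n_1=1.2p$ and $n_2=5p$, the second population has vote $5/\sqrt{6.2}>1$. Its individual hubs therefore enter the minimax eigenspace. However, $\rho_1+\rho_2=5/6+1/5>1$, so Algorithm 1 recovers $\mathcal J$.

## 5. Discussion

An overestimated minimax eigenspace selects hubs by a weighted vote. With white backgrounds, the quorum falls as the samples grow, and eventually one population suffices. Overestimation is thus justified at moderate sample sizes, and $\sum_k\rho_k=1$ marks the point beyond which reweighting cannot rescue it. This barrier concerns influence measures of overestimated eigenspaces, and is not information-theoretic. It does not conflict with the guarantee of Sánchez Gómez et al. (2026), which uses the true $s$. It shows that estimating $s$, which they suggest for large samples, can be necessary there.

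Our recovery statements use a fixed threshold. We do not determine how the vanishing data-driven threshold behaves inside the window, since this depends on the $o(1)$ terms in Theorem 1. Backgrounds with dependent eigenvectors, and growing $K$, are also left open.

## References

Anderson, G. W., Guionnet, A., and Zeitouni, O. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

Arutyunov, A. V. *Optimality Conditions: Abnormal and Degenerate Problems*. Kluwer, 2000.

Baharav, T. Z., Nicol, P. B., Irizarry, R. A., and Ma, R. Stacked SVD or SVD stacked? A random matrix theory perspective on data integration. arXiv:2507.22170, 2025.

Bai, Z. and Silverstein, J. W. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.

Baik, J., Ben Arous, G., and Péché, S. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 33, 2005.

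Belinschi, S. T., Bercovici, H., Capitaine, M., and Février, M. Outliers in the spectrum of large deformed unitarily invariant models. *Ann. Probab.*, 45, 2017.

Biane, P. Processes with free increments. *Math. Z.*, 227, 1998.

Collins, B. and Male, C. The strong asymptotic freeness of Haar and deterministic matrices. *Ann. Sci. Éc. Norm. Supér.*, 47, 2014.

Collins, B. and Śniady, P. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.*, 264, 2006.

Fan, Z., Sun, Y., and Wang, Z. Principal components in linear mixed models with general bulk. *Ann. Statist.*, 49, 2021.

Fries, A., Reichstein, M., Blei, D., and Peters, J. Worst-case low-rank approximations. arXiv:2603.11304, 2026.

Hong, D., Yang, F., Fessler, J. A., and Balzano, L. Optimally weighted PCA for high-dimensional heteroscedastic data. *SIAM J. Math. Data Sci.*, 5, 2023.

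Pastur, L. and Vasilchuk, V. On the law of addition of random matrices. *Comm. Math. Phys.*, 214, 2000.

Paul, D. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica*, 17, 2007.

Samadi, S., Tantipongpipat, U., Morgenstern, J., Singh, M., and Vempala, S. The price of fair PCA: one extra dimension. *NeurIPS*, 2018.

Sánchez Gómez, J. Á., Mo, W., Zhao, J., and Liu, Y. Hub detection in Gaussian graphical models. arXiv:2505.23707, 2025.

Sánchez Gómez, J. Á., Mo, W., Zhao, J., and Liu, Y. Identifying common hubs in multiple Gaussian graphical models. *ICML*, PMLR 306, 2026.

Schultz, H. Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. *Probab. Theory Related Fields*, 131, 2005.

Silverstein, J. W. and Choi, S.-I. Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.*, 54, 1995.

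Tantipongpipat, U., Samadi, S., Singh, M., Morgenstern, J., and Vempala, S. Multi-criteria dimensionality reduction with applications to fairness. *NeurIPS*, 2019.

Xu, C., Yang, Y., and Wood, A. T. A. Fairness-regularized principal component analysis. arXiv:2611.33840, 2026.

## A. Optimization

*Proof of Proposition 1.* The frame $V$ is a local minimizer of $\max_k(F_k-c_k)$, with $c_k=F_k(V)$ in the Pareto case and $c_k=0$ for (1). Complete $V$ to an orthogonal matrix $[V,V_\perp]$, and set
$$f_k(Z)=F_k\big((V+V_\perp Z)(I+Z^\top Z)^{-1/2}\big)-c_k.$$
On a small closed ball, $0$ is the unique minimizer of $\max_kf_k(Z)+\|Z\|_F^4$. Hence minimizers $Z_t$ of
$$t\log\sum_ke^{f_k(Z)/t}+\|Z\|_F^4$$
on this ball tend to $0$ as $t\downarrow0$.

Along a subsequence, the weights $w_k^t\propto e^{f_k(Z_t)/t}$ converge to some $w\in\mathcal W$, supported on the indices that maximize $f_k(0)$. This gives the last claim of the proposition. Write $f_w=\sum_kw_kf_k$. Stationarity of $Z_t$ gives $\nabla f_w(0)=0$.

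The Hessian of the smoothed objective at $Z_t$ is positive semidefinite. It equals $\nabla^2f_w(0)+o(1)$ plus $t^{-1}$ times the covariance matrix of the $K$ gradients under $w^t$. This covariance has rank at most $K-1$. Therefore $\nabla^2f_w(0)$ has at most $K-1$ negative eigenvalues.

With $A=\widehat\Sigma_w$,
$$f_w(Z)-f_w(0)=2\,\mathrm{tr}(Z^\top V_\perp^\top AV)+\mathrm{tr}(Z^\top V_\perp^\top AV_\perp Z)-\mathrm{tr}(Z^\top ZV^\top AV)+O(\|Z\|_F^3).$$
Thus $V_\perp^\top AV=0$. Let $x_a$ and $x_b'$ be the eigenvalues of $A$ on the span of $V$ and on its complement. The Hessian has eigenvalues $2(x_b'-x_a)$, so at most $K-1$ pairs satisfy $x_b'<x_a$.

If some $x_b'<\lambda_{\hat s-K+1}(A)$, at least $K$ of the $x_a$ exceed it. If some $x_a>\lambda_{\hat s+K}(A)$, at least $K$ of the $x_b'$ lie below it. Both are impossible, which proves (2). $\square$

## B. Proofs of the Results in Section 4

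The proof has three steps. In Section B.2, we compute the lower spectral edge of a weighted pooled matrix and maximize it over the weights. In Section B.3, we show that an influence measure converges to the spectral mass of its coordinate below this edge. In Section B.4, we show that the minimax weights maximize the edge, and evaluate the mass.

### B.1. Useful Tools

Write $\widehat\Sigma^{(k)}=T_kC_kT_k$, where $C_k$ is a sample covariance matrix with population matrix $\Gamma_k$. We use the following known facts.

**(T1)** In probability, the spectral law of $C_k$ tends to $\mu_k$ and $\lambda_1(C_k)\to\ell_k$. With probability tending to one, $\|C_k\|$ is bounded by a constant. Moreover,
$$g_k(\zeta)=\int\frac{dH_k(t)}{t\{1-\gamma_k-\gamma_k\zeta g_k(\zeta)\}-\zeta}.\tag{5}$$
If $\gamma_k<1$, then $\ell_k>0$, and $\bar y_k<\infty$ if also $\gamma_k>0$. If $\gamma_k\ge1$, then $\ell_k=0$, $\bar y_k=\infty$ and $\mu_k(\{0\})=1-1/\gamma_k$. For $\gamma_k>0$, $\mu_k$ is not a point mass (Silverstein & Choi, 1995; Bai & Silverstein, 2010).

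**(T2)** Independent, uniformly bounded, orthogonally invariant symmetric matrices with convergent spectral laws are asymptotically free (Collins & Śniady, 2006). For independent GOE matrices, the norms of polynomials also converge to their free limits (Schultz, 2005).

**(T3)** A function of $K$ independent Haar matrices in $SO(p)$ that is $L$-Lipschitz in Frobenius norm deviates from its mean by more than $t$ with probability at most $2e^{-cpt^2/L^2}$, for some constant $c>0$ (Anderson et al., 2010, Section 4.4).

Let $c_1,\dots,c_K$ be free variables with laws $\mu_k$ under a faithful trace $\tau$. For $w\in\mathcal W$, let $\ell(w)$ be the bottom of the spectrum of $c_w=\sum_kw_kc_k$. Define
$$m(z)=\tau[(c_w-z)^{-1}],\qquad b_k(z)=\tau[w_kc_k(c_w-z)^{-1}],\qquad B(z)=\sum_kb_k(z)\Pi_k.$$
These functions are analytic off $[\ell(w),\infty)$ and real on $(-\infty,\ell(w))$. They satisfy $m\ne0$ and $\sum_kb_k=1+zm$.

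**(T4)** If $w_k>0$, there is an analytic map $\zeta_k$ of the upper half-plane $\mathbb C_+$ into itself with $w_km=g_k(\zeta_k)$ and $b_k=1+\zeta_kg_k(\zeta_k)$ (Biane, 1998).

### B.2. The Lower Edge and the Least Favorable Weights

Put $\chi_k(y)=\varphi_k(y)-y\varphi_k'(y)$. For $y=g_k(\zeta)$ and $I_j=\int(t-\zeta)^{-j}d\mu_k$, differentiation gives
$$\varphi_k'(y)=\frac{\int t(t-\zeta)^{-2}d\mu_k}{I_2}>0,\qquad
\frac{d}{d\zeta}\varphi_k'(y)=2\Big(1-\frac{I_1I_3}{I_2^2}\Big)\le0,\qquad
\chi_k(y)=1-\frac{I_1^2}{I_2}.$$
So $\varphi_k$ is increasing and concave, $\chi_k$ is non-decreasing, and both vanish at $0$. Unless $\mu_k$ is a point mass, $\varphi_k$ is strictly concave and $\chi_k$ is strictly increasing.

The numbers in (4) satisfy
$$\rho_k=\lim_{\zeta\uparrow0}\chi_k(g_k(\zeta)).\tag{6}$$
For $\gamma_k<1$, put $h_j=\int t^{-j}dH_k$. Equation (5) and its derivative give
$$g_k(0)=\frac{h_1}{1-\gamma_k},\qquad g_k'(0)=\frac{h_2+\gamma_kh_1g_k(0)}{(1-\gamma_k)^2}.$$
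Hence $I_2/I_1^2=v_k+1/(1-\gamma_k)$ at zero. For $\gamma_k>1$, dominated convergence gives $I_1^2/I_2\to\mu_k(\{0\})$. For $\gamma_k=1$, we have $I_2\to\infty$ and $I_1\le\{\mu_k([0,\delta])I_2\}^{1/2}+1/\delta$ for every $\delta>0$, so $I_1^2/I_2\to0$. This proves (6).

For $0<r<\bar r:=\min_k\bar y_k/w_k$, set
$$z_w(r)=\frac{\sum_k\varphi_k(w_kr)-1}{r},\qquad\text{so that}\qquad z_w'(r)=\frac{1-\sum_k\chi_k(w_kr)}{r^2}.\tag{7}$$
Let $r_*=\sup\{r<\bar r:\sum_k\chi_k(w_kr)<1\}$. The next lemma is the usual description of an edge through the inverse Stieltjes transform, as in Silverstein & Choi (1995). It holds for any compactly supported laws $\mu_k\neq\delta_0$ on $[0,\infty)$.

**Lemma 1.** *The function $m$ maps $(-\infty,\ell(w))$ onto $(0,r_*)$ with inverse $z_w$, and $b_k(x)=\varphi_k(w_km(x))$ on this interval. In particular, $\ell(w)=\sup_rz_w(r)$.*

*Proof.* Let $w_k>0$. The identity $\zeta_k=(b_k-1)/(w_km)$ extends $\zeta_k$ analytically across $(-\infty,\ell(w))$. There it is real and tends to $-\infty$ at $-\infty$. Its derivative there is positive, because it maps $\mathbb C_+$ into itself.

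Suppose that $\zeta_k(x)=\ell_k$ for some $x<\ell(w)$. Then $w_k\,m\circ\zeta_k^{-1}$ continues $g_k$ analytically across $\ell_k$, with real values on the real line. By Stieltjes inversion, this contradicts $\ell_k\in\operatorname{supp}\mu_k$. Thus $\zeta_k(x)<\ell_k$ throughout.

Now (T4) gives $b_k(x)=\varphi_k(w_km(x))$, and $\sum_kb_k=1+xm$ gives $z_w(m(x))=x$. Since $m'>0$, we have $z_w'(m(x))>0$. Hence $m(x)<r_*$ and $\ell(w)\le z_w(r_*-)=\sup z_w$.

Conversely, $z_w'>0$ on $(0,r_*)$. Its inverse is real analytic on $(-\infty,\sup z_w)$ and agrees with $m$ near $-\infty$. By Stieltjes inversion, the law of $c_w$ has no mass on this interval. $\square$

**Lemma 2.** *In the setting of Definition 1, $\lambda^*>0$ and $y^*$ exists and is unique. The function $\ell$ has maximum $\lambda^*$, attained only at $w^*$. At $w^*$, we have $r_*=\sum_ky_k^*$.*

*Proof.* By (T1), every $\varphi_k$ is bounded. Its supremum exceeds $1$ if $\gamma_k<1$, and equals $1/\gamma_k$ otherwise. The ratio in (3) is therefore positive somewhere. It tends to $-\infty$ at the origin and to $0$ at infinity, so it attains a positive maximum.

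Its maximizers also maximize the strictly concave function $\sum_k\{\varphi_k(y_k)-\lambda^*y_k\}$. Hence $y^*$ is unique.

The ratio at $y=rw$ is $z_w(r)$. By Lemma 1, $\ell(w)\le\lambda^*=\ell(w^*)$. If $\ell(w)=\lambda^*$, then $z_w(r_*-)=\lambda^*>0$. This forces $r_*<\infty$ and $r_*w=y^*$. $\square$

### B.3. Convergence of the Influence Measures

Write $C_k=O_kD_kO_k^\top$. Here $D_k$ holds the ordered eigenvalues, and the $O_k$ are independent Haar matrices in $SO(p)$, independent of the $D_k$. By passing to subsequences and conditioning, we may treat the $D_k$ as deterministic and satisfying (T1). Put $C_w=\sum_kw_kC_k$.

**Lemma 3.** *For fixed $w$, $\lambda_{d+1}(\widehat\Sigma_w)\ge\ell(w)-o_P(1)$.*

*Proof.* The quadratic forms of $\widehat\Sigma_w$ and $C_w$ agree on the orthogonal complement of the span of $U$. Hence $\lambda_{d+1}(\widehat\Sigma_w)\ge\lambda_1(C_w)$.

We use the quantile coupling of Collins & Male (2014). Let $W_k$ be independent GOE matrices with ordered eigenvectors $O_k$, and let $\Phi$ be the semicircle distribution function. Let $q_k$ be the quantile function of $\mu_k$, with $q_k=\ell_k$ on $(-\infty,0]$. Define the continuous function
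$$f_k(x)=\Big(\frac1\delta\int_\delta^{2\delta}q_k(\Phi(x)-t)\,dt-\delta\Big)_+ .$$
With probability tending to one, for all $j$,
$$f_k(\lambda_j(W_k))\le\{q_k(j/p-\delta/2)-\delta\}_+\le\lambda_j(C_k).$$
Thus $f_k(W_k)\preceq C_k$. By (T2) and polynomial approximation, $\lambda_1(\sum_kw_kf_k(W_k))\to\ell^\delta(w)$. This is the edge associated with the limiting laws $\mu_k^\delta$ of the $f_k(W_k)$.

As $\delta\downarrow0$, these laws and their lower edges converge to $\mu_k$ and $\ell_k$. Therefore $\varphi_k^\delta\to\varphi_k$ on $[0,\bar y_k)$. Lemma 1 gives $\liminf_\delta\ell^\delta(w)\ge z_w(r)$ for every $r<\bar r$, and the claim follows. $\square$

**Lemma 4.** *For fixed $w$ and $z\in\mathbb C_+$, the matrix $I-B(z)$ is invertible. Moreover, in probability,*
$$\max_i\big|[(\widehat\Sigma_w-z)^{-1}]_{ii}-\psi_{u_i}(z)\big|\to0,\qquad
\psi_u(z):=m(z)\big\{1-\|u\|^2+u^\top(I-B(z))^{-1}u\big\}.\tag{8}$$

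*Proof.* Let $Q_k=I-P_k$, $M_k=Q_kC_kQ_k$ and $G=(\sum_kw_kM_k-z)^{-1}$. Since $\|\widehat\Sigma^{(k)}-M_k\|\to0$, it suffices to treat $G$. The matrices $M_k-C_k$ have bounded rank. So (T2) gives $p^{-1}\mathrm{tr}(Q_kG)\to m$ and $p^{-1}\mathrm{tr}(w_kM_kG)\to b_k$, in probability and hence in $L^1$.

We apply the invariance argument of Pastur & Vasilchuk (2000). If $w_k>0$ and $A$ is skew-symmetric, replacing $C_k$ by $e^{tA}C_ke^{-tA}$ does not change $\mathbb EG$. Differentiating at $t=0$ gives
$$\mathbb E[GQ_k(AC_k-C_kA)Q_kG]=0.$$
Take $A=e_ae_b^\top-e_be_a^\top$, multiply on the left by $Q_ke_be_a^\top Q_k$, and sum over $a,b$. For any matrix $N$,
$$\sum_{a,b}e_be_a^\top N(e_ae_b^\top-e_be_a^\top)=\mathrm{tr}(N)I-N^\top.$$
We obtain
$$\big\|\mathbb E[\mathrm{tr}(Q_kG)M_kG]-\mathbb E[\mathrm{tr}(M_kG)Q_kG]\big\|=O(1).$$
Hence $m\,w_k\mathbb E[M_kG]=b_kQ_k\mathbb EG+o(1)$ in operator norm. This also holds when $w_k=0$.

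Summing over $k$, and using $\sum_kw_kM_kG=I+zG$ and $\sum_kb_k=1+zm$, yields
$$(I-UB(z)U^\top)\,\mathbb EG=mI+o(1).$$
Since $m\ne0$, the matrix $I-B(z)$ is invertible, and $\mathbb EG=m(I-UB(z)U^\top)^{-1}+o(1)$. The diagonal entries of the leading term are the $\psi_{u_i}(z)$.

Finally, each $G_{ii}$ is Lipschitz in $(O_1,\dots,O_K)$ with a bounded constant. By (T3) and a union bound, $\max_i|G_{ii}-\mathbb EG_{ii}|\to0$. $\square$

Pass to a further subsequence along which Lemmas 3 and 4 hold almost surely on a countable dense set of $(w,z)$. The random quantities are locally Lipschitz in $(w,z)$, uniformly in $p$, and their limits are continuous. On one event of probability one, the lemmas therefore hold along every sequence $w_p\to w$. We work on this event from now on. By compactness, uniformity over frames and coordinates follows once we treat arbitrary subsequences with convergent weights and convergent rows of $U$.

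The next lemma locates outliers through subordination, an approach developed by Belinschi et al. (2017).

**Lemma 5.** *Let frames $V_p$ satisfy (2) with weights $w_p\to w$, and let $u_{i_p}\to u$.*

*(i) Suppose that $B(z)u=\{\sum_kt_kb_k(z)\}u$ for constants $t_k\ge0$. If $\sum_kt_k\varphi_k(w_kr)=1$ for some $r<r_*$, set*
$$\theta=\frac{1-\sum_k\chi_k(w_kr)}{1-\sum_kt_k\chi_k(w_kr)}>0,\tag{9}$$
*and otherwise set $\theta=0$. Then $\liminf\widehat\omega(i_p)\ge\theta\|u\|^2$.*

*(ii) Suppose that $r_*<\infty$ and that $1$ is not an eigenvalue of $\sum_k\varphi_k(w_kr_*)\Pi_k$. Then $\widehat\omega(i_p)\to u^\top\Omega u$, where*
$$\Omega=-\sum_{x<\ell(w)}\operatorname*{Res}_{z=x}\ m(z)(I-B(z))^{-1}.\tag{10}$$
*For $u$ as in (i), $\Omega u=\theta u$.*

*Proof.* Averaging (8) over $i$, with $\sum_i\|u_i\|^2=d$, shows that the spectral law of $\widehat\Sigma_{w_p}$ converges to that of $c_w$. Together with Lemma 3, this gives
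$$\lambda_j(\widehat\Sigma_{w_p})\to\ell(w)\qquad\text{whenever }d<j=o(p).\tag{11}$$
By (8), the spectral measure of $\widehat\Sigma_{w_p}$ at $e_{i_p}$ converges weakly to a probability measure $\nu$ with Stieltjes transform $\psi_u$. By (2), (11) and the portmanteau theorem,
$$\nu\big((-\infty,\ell(w))\big)\le\liminf\widehat\omega(i_p)\le\limsup\widehat\omega(i_p)\le\nu\big((-\infty,\ell(w)]\big).$$
The function $\psi_u$ is meromorphic off $[\ell(w),\infty)$ and real on the real line there. Below $\ell(w)$, the measure $\nu$ thus consists of atoms at its poles, with masses equal to minus the residues.

In case (i), $(I-B)^{-1}u=u/(1-\sum_kt_kb_k)$. By Lemma 1 and monotonicity, the only possible pole is $x=z_w(r)$. Using $m'(x)=1/z_w'(r)$ and (7), its mass is $\|u\|^2$ times
$$\frac{m(x)}{\sum_kt_kb_k'(x)}=\frac{1-\sum_k\chi_k(w_kr)}{\sum_kt_kw_kr\,\varphi_k'(w_kr)}=\theta .$$

In case (ii), $I-B(x)$ has an invertible limit both as $x\to-\infty$ and as $x\uparrow\ell(w)$. So there are finitely many poles, and $\psi_u(x)$ stays bounded as $x\uparrow\ell(w)$. This excludes an atom of $\nu$ at $\ell(w)$. The two bounds above then coincide and equal $u^\top\Omega u$. The residue computed for (i) gives $\Omega u=\theta u$. $\square$

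### B.4. Hub Selection Guarantees

*Proof of Theorem 1.* Let $V_p$ be local minimizers of (1) with weights $w_p\to w$. By Proposition 1 and (11),
$$\max_kF_k(V_p)=\mathrm{tr}(V_p^\top\widehat\Sigma_{w_p}V_p)\le\hat s\,\lambda_{\hat s+K}(\widehat\Sigma_{w_p})=\hat s\{\ell(w)+o(1)\}.$$
On the other hand, by the Ky Fan principle,
$$\max_kF_k(V_p)\ge\mathrm{tr}(V_p^\top\widehat\Sigma_{w^*}V_p)\ge(\hat s-d)\,\lambda_{d+1}(\widehat\Sigma_{w^*})=\hat s\{\lambda^*+o(1)\}.$$
Lemma 2 now gives $w=w^*$ and the limit of the objective. It also gives $r_*<\infty$ and $\varphi_k(w_k^*r_*)=b_k^*$. Hence Lemma 5(ii) gives the limit of the influence measures.

Under Assumption 3, take $t_k=\mathbf 1\{k\in\mathcal S\}$. The equation $\sum_{k\in\mathcal S}\varphi_k(w_k^*r)=1$ has a solution $r<r_*$ exactly when $\sum_{k\in\mathcal S}b_k^*>1$. For $\mathcal S=[K]$ this holds, because $\sum_kb_k^*=1+\lambda^*r_*$, and (9) gives $\theta_{[K]}=1$. $\square$

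*Proof of Corollary 1.* By (5), $\varphi_k(y)=y/(1+\gamma_ky)$, so $\chi_k=\gamma_k\varphi_k^2$. The constraint $y\le\bar y_k$ is equivalent to $\gamma_k\varphi_k^2\le1$.

First ignore this constraint. For fixed $r=\sum_ky_k$, concavity shows that $\sum_k\varphi_k(y_k)$ is largest at $y=r\pi$. There $\varphi_k=\pi_kb$ with $b=r/(1+\bar\gamma r)$, and $\sum_k\chi_k=\bar\gamma b^2$. By (7), the ratio is largest at $b=\bar\gamma^{-1/2}$. This point is feasible, since $\gamma_k\varphi_k^2=\pi_k\le1$. Hence $w^*=\pi$ and $b_k^*=\pi_k/\sqrt{\bar\gamma}$.

Also, $B(z)=\{\sum_kb_k(z)\}\sum_k\pi_k\Pi_k$. Apply Lemma 5 to an eigenvector of $\sum_k\pi_k\Pi_k$ with eigenvalue $t$, taking all $t_k=t$. The equation becomes $b=1/t$, which is solvable below $r_*$ exactly when $t>\sqrt{\bar\gamma}$. Formula (9) then equals $\theta(t)$. For equal ratios, $t=|\mathcal S(i)|/K$ and $\bar\gamma=\gamma/K$, which gives the quorum. $\square$

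*Proof of Corollary 2.* In (a), the sample covariance matrices have a common null space of dimension at least $p-\sum_kn_k$, which is proportional to $p$. Choose $V$ inside it and orthogonal to $e_h$ for every hub $h$. Its objective is zero.

Let $\alpha>1/K$. By symmetry and uniqueness, $w^*$ is uniform and all votes equal some $b^*$. We drop the index $k$. If $\alpha\le1$, then $\ell_k=0$, so $\varphi<1$ and $b^*<1$.

If $\alpha>1$, then $\varphi(g(0))=1$ and $\chi(g(0))=\rho$. Both functions are strictly increasing. By the definition of $r_*$, the sign of $b^*-1$ is therefore the sign of $1-K\rho$. By (4),
$$\frac{1-K\rho}{1-\rho}=1-(K-1)\Big(v+\frac1{\alpha-1}\Big).$$
This is negative for $\alpha<\alpha_+$ and positive for $\alpha>\alpha_+$. In the latter case, it is the value of (9) for an individual hub. There is no tie, since $b^*\ne1$ and $Kb^*>1$. Theorem 1 gives (b) and (c). $\square$

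*Proof of Theorem 2.* (a) By (6), $\sum_k\chi_k(g_k(-\epsilon))>1$ for all small $\epsilon$. The weights in Algorithm 1 converge to $w_k=g_k(-\epsilon)/r_\epsilon$, where $r_\epsilon=\sum_kg_k(-\epsilon)<\bar r$. Hence $r_*<r_\epsilon$ and $\sum_k\chi_k(w_kr_*)=1$. It follows that
$$\varphi_k(w_kr_*)<1-\epsilon g_k(-\epsilon)<1,\qquad\sum_k\varphi_k(w_kr_*)>\sum_k\chi_k(w_kr_*)=1.$$
The frame in Algorithm 1 satisfies (2), and these inequalities exclude ties. Lemma 5 gives $\widehat\omega(i)\to\omega_0(i)\mathbf 1\{i\in\mathcal J\}$ uniformly in $i$.

(b) Suppose that the claim fails along a sequence of frames. We may assume that their weights converge to some $w$ with $\sum_{k:\gamma_k<1}w_k\ge c$. Let
$$r=\min\{g_l(0)/w_l:\ \gamma_l<1,\ w_l>0\},$$
and let $k$ attain the minimum. Then $r<\bar r$ by (T1).

By (6) and monotonicity, $\chi_l(w_lr)\le\rho_l$ for every $l$, with equality for $l=k$. Since $\sum_l\rho_l<1$, we get $r<r_*$. Moreover, $\varphi_k(w_kr)=\varphi_k(g_k(0))=1$. Lemma 5(i), with $t_l=\mathbf 1\{l=k\}$, gives
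$$\liminf\widehat\omega(i)\ge\frac{1-\sum_l\chi_l(w_lr)}{1-\rho_k}\,\omega_0(i)\ge\frac{1-\sum_l\rho_l}{1-\rho_k}\,\omega_0(i)$$
for every individual hub $i$ of population $k$. This is a contradiction. $\square$
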